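\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sF}{\mathsf F}
\newcommand{\sE}{\mathsf E}
\newcommand{\sN}{\mathsf N}
\newcommand{\sK}{\mathsf K}
\newcommand{\dd}{\mathrm d}
\newcommand{\oP}{o_{\PP}}
\newcommand{\toP}{\xrightarrow{\PP}}

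\title{Learning Dynamics of Attention-Indexed Models\\ at the Optimal Sample Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Sagitova, Zdeborov\'a and Krzakala showed that online stochastic gradient descent (SGD) on extensive-rank attention follows an infinite hierarchy of moment equations. Their theorems treat the factorizations $WW^\top$ and $UV^\top$, need a large weight decay and a step size $O(1/(d\log d))$, and give weak recovery from $\Theta(d^2\log d)$ samples. We lift these restrictions. First, we derive the limit when the attention matrices are arbitrary noncommutative polynomials in the weights, as in deep multi-head attention, for all step sizes up to the critical order $1/d$. At that order the hierarchy gains a quadratic It\^o term. If the initialization has no spectral outliers, both moments and operator norms converge on the whole interval of existence of the limit, for any weight decay including zero. Second, tied and untied attention achieve weak recovery from $\Theta(d^2)$ samples, an order that no algorithm can improve. Tied softmax attention with the cross-entropy loss recovers its teacher to any fixed accuracy from $O(d^2)$ samples.
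\end{abstract}

\section{Introduction}

An attention layer \cite{vaswani} compares tokens through a $d\times d$ matrix whose rank grows with $d$. This matrix is a product of trained factors: keys, queries and, in deeper layers, values. Two questions follow. Which deterministic equations describe SGD on these factors as $d\to\infty$? And can SGD learn from a number of samples proportional to the $d^2$ unknowns?

Both are well understood when only finitely many directions matter. Online SGD then follows a finite system of ODEs, with a noise correction at a critical step size \cite{saad,bagj}, and this theory extends to low-rank attention \cite{arnaboldi}. For growing rank, most work concerns quadratic networks. It includes SGD guarantees for teachers of sublinear width \cite{bevw} and a non-rigorous mean-field theory of gradient flow at proportional width \cite{martin}.

The closest work, and our starting point, is the study by Xu, Sagitova, Zdeborov\'a and Krzakala \cite{xszk} of the attention-indexed models of \cite{boncoraglio}. They prove that SGD follows a moment hierarchy for tied attention (their Theorem~2) and a fast--slow system for untied attention (their Theorem~3). They also identify the symmetry-breaking mechanisms behind weak recovery.

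Three restrictions remain in \cite{xszk}. The step size must be $O(1/(d\log d))$, which suppresses the gradient noise and costs a factor $\log d$ in samples. The weight decay must dominate the loss gradient, so the limiting student eventually shrinks to zero. Finally, the joint training of all matrices of a deep network is left as an open problem. In this work we address the three together.

Our contributions are as follows.
\begin{itemize}
\item \emph{One limit theorem for all polynomial parameterizations.} Theorem~\ref{thm:main} allows any weight decay $\gamma\ge0$ and any step size with $d\alpha_d\to\eta\in[0,\infty)$. For outlier-free initializations, such as Gaussian ones, it holds until the limit itself breaks down, and it gives the limiting operator norm of every polynomial in the weights. Uncentered logits need a nondegeneracy condition, which involves only the initial state. Theorems~2 and~3 of \cite{xszk} are recovered at $\eta=0$ and large $\gamma$.
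\item \emph{Optimal sample complexity.} Under the signal conditions of \cite{xszk}, weak recovery takes $\Theta(d^2)$ samples, and $o(d^2)$ samples do not suffice for any algorithm. For tied softmax attention we prove recovery to any fixed accuracy from $O(d^2)$ samples, without the Polyak--\L ojasiewicz hypothesis used for strong recovery in \cite{xszk}.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:general} states the limit theorem. Section~\ref{sec:special} specializes it to tied and untied attention. All proofs are in the appendices.

\section{Attention-indexed models with polynomial parameterizations}
\label{sec:model}

Fix integers $L,K,r$. A sample consists of centered jointly Gaussian tokens $x_1,\dots,x_L\in\R^d$ with $\E x_ix_j^\top=\cC_{ij}I_d$. The weights are real $d\times d$ matrices $W=(W_1,\dots,W_r)$. Those indexed by $\cA\subseteq[r]$ are trained, and the others, such as teacher weights, are frozen. We write $\tau=d^{-1}\Tr$ and $\|W\|=\max_a\|W_a\|_{\rm op}$.

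The attention matrices are $S_k=P_k(W)$, $k\in[K]$. Each $P_k$ is a fixed real polynomial in the noncommuting letters $w_a,w_a^\top$. For a set $\mathcal U\subseteq[K]$, the logits are
\begin{equation}
G_{ijk}=\Tr[S_k^\top X_{ij}]+\cC_{ij}m_k,\qquad
X_{ij}=\frac{x_ix_j^\top-\cC_{ij}I_d}{\sqrt d},\qquad
m_k=\mathbf 1_{\{k\in\mathcal U\}}\frac{\Tr S_k}{\sqrt d}.
\label{eq:logits}
\end{equation}
Thus $G_{ijk}=x_i^\top S_kx_j/\sqrt d$ for $k\in\mathcal U$, and the other logits are centered. Let $\cM\subseteq\mathcal U$ be the set of uncentered indices whose polynomial contains a trained letter. These are the indices whose means can move.

Online SGD draws a fresh sample at each step and performs
\begin{equation}
W_a^{(n+1)}=W_a^{(n)}-\alpha_d\nabla_{W_a}\cL(G^{(n)})-\frac{\alpha_d\gamma}{d}W_a^{(n)},\qquad a\in\cA.
\label{eq:sgd}
\end{equation}

\begin{example}
Tied attention is $P_k=w_kw_k^\top$ with $\mathcal U=\emptyset$. Untied attention is $P_k=u_kv_k^\top$ with $\mathcal U=[K]$. A multi-layer multi-head attention network is a function of finitely many logits, whose matrices are words such as $V^{(i)}K^{(h)}Q^{(h)\top}V^{(j)\top}$ \cite[Appendix~B.1]{xszk}. In that case \eqref{eq:sgd} trains all keys, queries and values jointly. Rectangular weights with sides $O(d)$ are included by cutting them into square blocks and inserting frozen coordinate projections.
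\end{example}

\begin{assumption}
\label{as:basic}
\begin{itemize}
\item[1.] The loss $\cL$ is $C^4$, and its derivatives of orders $0$ to $4$ are polynomially bounded.
\item[2.] $\gamma\ge0$, $\alpha_d>0$ and $d\alpha_d\to\eta\in[0,\infty)$.
\item[3.] $W^{(0)}$ is independent of the data, and $\PP(\|W^{(0)}\|\le C_0)\to1$ for some $C_0$. In probability, $m^{(0)}\to\tilde m(0)$ and $\tau(p(W^{(0)}))\to\bar\mu_0(p)$ for every word $p$, with deterministic limits.
\end{itemize}
\end{assumption}

Moments do not see isolated eigenvalues. As usual, we say that a tuple $Z$ \emph{converges strongly} to a deterministic $\mu$ if, for every complex $*$-polynomial $p$,
\[
\tau(p(Z))\toP\mu(p),\qquad \|p(Z)\|\toP\|p\|_\mu:=\lim_{k\to\infty}\mu\big((p^*p)^k\big)^{1/2k}<\infty.
\]
This is what we mean by the absence of outliers. It holds for independent Gaussian matrices with entry variance of the form $c/d$, jointly with any strongly convergent deterministic teacher (Fact~\ref{fact:fsw}).

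The coefficients of the dynamics are finite-dimensional Gaussian integrals. Let $\mathfrak Q$ be the cone of pairs $q=(q^{(1)},q^{(2)})$ of symmetric $K\times K$ matrices with $q^{(1)}\pm q^{(2)}\succeq0$. Put $\cC^{(1)}_{ij,i'j'}=\cC_{ii'}\cC_{jj'}$ and $\cC^{(2)}_{ij,i'j'}=\cC_{ij'}\cC_{ji'}$. For $(m,q)\in\R^K\times\mathfrak Q$, let $G^\circ$ be Gaussian with
\[
\E G^\circ_{ijk}=\cC_{ij}m_k,\qquad \operatorname{Cov}(G^\circ_{ijk},G^\circ_{i'j'l})=\sum_{s=1,2}\cC^{(s)}_{ij,i'j'}q^{(s)}_{kl}.
\]
The potential of \cite{xszk} is $\Phi(m,q)=\E\cL(G^\circ)$. For $s=1,2$ define
\begin{equation}
\Gamma^{(s)}_{kl}=\sum_{i,j,i',j'}\cC^{(s)}_{ij,i'j'}\E\big[\partial_{ijk}\partial_{i'j'l}\cL(G^\circ)\big],\qquad
\Sigma^{(s)}_{kl}=\sum_{i,j,i',j'}\cC^{(s)}_{ij,i'j'}\E\big[\partial_{ijk}\cL(G^\circ)\,\partial_{i'j'l}\cL(G^\circ)\big].
\end{equation}
Here $\Gamma^{(s)}=2\nabla_{q^{(s)}}\Phi$ describes the mean gradient, and $\Sigma^{(s)}$ describes its noise.

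\section{Online SGD of general parameterizations}
\label{sec:general}

\subsection{Macroscopic dynamics}

\paragraph{Order parameters.}
We track the means $m^{(n)}$ and the moments $\mu^{(n)}(p)=\tau(p(W^{(n)}))$. The moments determine the overlaps $q(\mu)$ through $q^{(1)}_{kl}=\mu(P_kP_l^\top)$ and $q^{(2)}_{kl}=\mu(P_kP_l)$.

The parameterization enters through backpropagation. For $y=(y_1,\dots,y_K)$, set
\[
J_a[y]=\mathbf 1_{\{a\in\cA\}}\nabla_{w_a}\sum_k\Tr\big[y_k^\top P_k(w)\big].
\]
This is a polynomial in $w$ and $y$, linear in $y$. We write $J_W$ for its value at $w=W$. A vector $v\in\R^{\cM}$ is identified with the tuple $y_k=\mathbf 1_{\{k\in\cM\}}v_kI$, and $e_k$ denotes a basis vector. Expand $p(w+z)=p(w)+\dd p[z]+\dd^2p[z]+\cdots$ by degree in $z$, and define
\begin{equation}
\sE_k(p)=\mu\big(\dd p[J[e_k]]\big),\qquad D_{kl}(\mu)=\sE_l(P_k),\qquad k,l\in\cM.
\end{equation}
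For the moments of actual matrices, $D$ is the Gram matrix of the tuples $J[e_k]/\sqrt d$.

\paragraph{Fast learning phase.}
Let $\nabla_m$ act on the coordinates in $\cM$. The other coordinates of $m$ stay constant throughout. On the time scale $s=n\alpha_d$ only the means move:
\begin{equation}
\frac{d\tilde m_{\cM}}{ds}=-D(\bar\mu_0)\nabla_m\Phi\big(\tilde m,q(\bar\mu_0)\big).
\label{eq:fast}
\end{equation}

\begin{assumption}
\label{as:fast}
$D(\bar\mu_0)\succ0$, and $\tilde m(s)$ converges as $s\to\infty$ to a point $m^\star$ with $\nabla_m^2\Phi(m^\star,q(\bar\mu_0))\succ0$.
\end{assumption}

When $\cM=\emptyset$, this assumption and all terms involving $D$, $\beta$ or $\nabla_m$ are absent.

\paragraph{Slow learning phase.}
The slow time is $t_n=n\alpha_d/d$. Let $H_k=\sum_l(\Gamma^{(1)}_{kl}P_l+\Gamma^{(2)}_{kl}P_l^\top)$. Every monomial of $\dd^2p[J[y]]$ has the form $A\,y'B\,y''A'$, where $A,B,A'$ are words in $w$ and $y',y''$ are among the letters $y_k,y_k^\top$. Define $\cI(p)$ by replacing each such monomial with
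\begin{equation}
c(y',y'')\,\mu(B)\,\mu(A'A),\qquad
\begin{aligned}
c(y_k,y_l^\top)&=c(y_k^\top,y_l)=\Sigma^{(1)}_{kl},\\
c(y_k,y_l)&=c(y_k^\top,y_l^\top)=\Sigma^{(2)}_{kl}.
\end{aligned}
\label{eq:ito}
\end{equation}
Let $w_{\cA}$ be $w$ with its frozen entries set to zero, and put
\[
\sF(p)=-\mu\big(\dd p[J[H]+\gamma w_{\cA}]\big)+\eta\,\cI(p).
\]
With all coefficients evaluated at $(m(t),q(\mu_t))$, the slow system is
\begin{equation}
\frac{d}{dt}\mu_t(p)=\sF(p)-\sum_{k\in\cM}\beta_k\sE_k(p),\qquad
\beta=D^{-1}\big(\sF(P_k)\big)_{k\in\cM},\qquad \nabla_m\Phi=0.
\label{eq:slow}
\end{equation}
The vector $\beta$ is a Lagrange multiplier that keeps $\mu_t(P_k)=0$ for $k\in\cM$. The term $\eta\cI$ has the form of a correction in free It\^o calculus \cite{biane}.

A solution of \eqref{eq:slow} on an interval is \emph{admissible} if it is coordinatewise continuous, starts from $(m^\star,\bar\mu_0)$, and satisfies
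\[
q(\mu_t)\in\mathfrak Q,\qquad D\succ0,\qquad \nabla_m^2\Phi\succ0,\qquad |\mu_t(p)|\le R^{|p|}\ \text{ for all words }p.
\]
Here $|p|$ is the length of $p$, and $R$ may be chosen separately on each compact subinterval. We say that \emph{SGD follows $(\bar m,\bar\mu)$ on $[0,T]$} if, for every word $p$ and every $\varepsilon>0$,
\[
\max_{t_n\le T}\big|\mu^{(n)}(p)-\bar\mu_{t_n}(p)\big|+\max_{\varepsilon\le t_n\le T}\big|m^{(n)}-\bar m(t_n)\big|\toP0.
\]

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:basic} and \ref{as:fast}, the system \eqref{eq:slow} has a unique admissible solution $(\bar m,\bar\mu)$ on a maximal half-open interval $[0,T_*)$, with $0<T_*\le\infty$. For every $s<\infty$, $\max_{n\alpha_d\le s}|m^{(n)}-\tilde m(n\alpha_d)|\toP0$. Moreover:
\begin{itemize}
\item[(i)] If $T<T_*$ and $\max_{t_n\le T}\|W^{(n)}\|=O_{\PP}(1)$, then SGD follows $(\bar m,\bar\mu)$ on $[0,T]$. This norm bound always holds for some $T>0$.
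\item[(ii)] Suppose that $W^{(0)}$ converges strongly. Then for every $T<T_*$, SGD follows $(\bar m,\bar\mu)$ on $[0,T]$, and for every polynomial $p$,
\begin{equation}
\max_{t_n\le T}\Big|\,\|p(W^{(n)})\|-\|p\|_{\bar\mu_{t_n}}\Big|\toP0.
\label{eq:norms}
\end{equation}
If $T_*<\infty$, then $\max_a\|w_a\|_{\bar\mu_t}+|\bar m|+\|D^{-1}\|+\|(\nabla_m^2\Phi)^{-1}\|$ is unbounded on $[0,T_*)$.
\end{itemize}
\end{theorem}

Part (ii) assumes nothing about the random trajectory and needs no weight decay. The description can end only when the deterministic limit blows up or its fast equilibrium degenerates. Until then, SGD creates no spectral outliers.

\begin{remark}
The hypothesis of (ii) cannot be dropped. Take tied attention with $L=K=1$, $\cC=1$, $\gamma=\eta=0$, $\cL(G)=-G^2$ and $S^{(0)}=\operatorname{diag}(2,1,\dots,1)$. The population gradient flow is $\dot S=16S^2$, so $T_*=1/16$. Its top eigenvalue, however, diverges at time $1/32$. At fixed $d$, SGD converges to this flow as the step size vanishes. Hence, if $\alpha_d\to0$ fast enough, $\mu^{(n)}(S^2)$ exceeds $d$ before time $1/32$ with probability tending to one.
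\end{remark}

\subsection{Ingredients of the proof}

The proof is in Appendix~\ref{app:general}. From \cite{xszk} we take the moment hierarchy, the Stein expansion of the mean gradient, the fast--slow picture and the scheme of compactness plus uniqueness. Three further ingredients are needed.

First, a net argument replaces the matrix Freedman inequality and removes its logarithm. Second, the decrease of the population loss bounds the empirical multiplier $\beta$ in $L^2$, and a weak limit then suffices to identify it. This step is in the spirit of the theory of processes forced onto a manifold \cite{katzenberger}. The means are tracked by the two-timescale ODE method \cite{borkar}.

Third, we approximate SGD in operator norm by a polynomial in finitely many blocks of gradient noise. Approximating the dynamics by polynomials to obtain norm convergence goes back to \cite{gs}. Wei and Yin \cite{weiyin} use Euler schemes and sphere coverings for this purpose, for Hermitian matrix diffusions driven by Gaussian noise. Our noise is non-Gaussian and correlated with the logits, and we reduce it to Gaussian noise with the universality theorem of \cite{bvh}.

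\section{Online SGD of tied and untied attention}
\label{sec:special}

\subsection{Macroscopic dynamics}

We now take $S_k=W_kW_k^\top$ with centered logits, or $S_k=U_kV_k^\top$ with uncentered logits. The factors may have any widths. The convergence in Assumption~\ref{as:basic}.3, and strong convergence, then refer to the matrices $S_k$ in the tied case and to $S_k,U_kU_k^\top,V_kV_k^\top$ in the untied case.

For tied attention, put $\Gamma=\Gamma^{(1)}+\Gamma^{(2)}$ and $\sigma=2(\Sigma^{(1)}+\Sigma^{(2)})$. In a word $p=S_{k_1}\cdots S_{k_\ell}$, mark one slot on each side of every trained letter, and let $k(u)$ be the index of the letter that owns slot $u$. Write $p_{u\leftarrow l}$ for the word with $S_l$ inserted at $u$. Two distinct slots $u,v$ cut the cyclic word into two arcs $p_{uv}$ and $p_{vu}$, possibly empty. Then \eqref{eq:slow} reads
\begin{equation}
\frac{d}{dt}\mu(p)=-\sum_u\Big(2\sum_l\Gamma_{k(u)l}\,\mu(p_{u\leftarrow l})+\gamma\mu(p)\Big)+\eta\sum_{u<v}\sigma_{k(u)k(v)}\,\mu(p_{uv})\,\mu(p_{vu}).
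\label{eq:tied}
\end{equation}
The first sum is the hierarchy of \cite[Theorem~2]{xszk}, whose time variable is $4t$. The second adds, for instance, $\eta\sigma_{kk}\mu(S_k)$ to the derivative of $\mu(S_k)$. So whenever $\sigma_{kk}\mu(S_k)\ne0$ initially for some trained $k$, the equations of \cite{xszk} hold for $\eta=0$ and fail for every $\eta>0$.

For untied attention, $D$ is diagonal and
\begin{equation}
D_{kk}=\mu(U_kU_k^\top+V_kV_k^\top),\qquad \beta_k=-\mu\big(H_k(U_kU_k^\top+V_kV_k^\top)\big)/D_{kk}.
\label{eq:untied}
\end{equation}
This $\beta$ is the effective bias of \cite{xszk}, and at $\eta=0$ the system \eqref{eq:slow} is that of their Theorem~3.

\begin{corollary}
\label{cor:special}
Under Assumptions \ref{as:basic} and \ref{as:fast}, Theorem~\ref{thm:main} holds for tied and untied attention of arbitrary widths. Even without strong convergence of the initialization, the following hold.
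\begin{itemize}
\item[(i)] In the tied case, for all sufficiently large $\gamma$, $T_*=\infty$ and SGD follows the limit on every $[0,T]$.
\item[(ii)] In the untied case, for each $B$ there is a threshold $\gamma_*$ with the following property. Suppose that $\gamma\ge\gamma_*$, that $\sup|\tilde m|\le B$, and that $|\bar m|\le B$ and $\nabla_m^2\Phi\succeq B^{-1}I$ on $[0,T]\cap[0,T_*)$. Then $T_*>T$ and SGD follows the limit on $[0,T]$.
\end{itemize}
\end{corollary}

Assumption~\ref{as:fast} and the bounds in (ii) follow from the local strong convexity assumption of \cite{xszk}. The corollary therefore contains their Theorems~2 and~3. It also drops their polynomial bound on the widths, their lower bound on $\alpha_d$, and their requirement that $U_k$ and $V_k$ start with different norms.

\subsection{Weak recovery and its sample complexity}

Consider one trained student $S_1$ and one frozen teacher $S_2$, and write $\mathring S_k=S_k-\mu(S_k)I$. We use the overlaps and signal conditions of \cite{xszk}. All coefficients below are evaluated at $(m^\star,\bar\mu_0)$.

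\begin{assumption}
\label{as:signal}
\begin{itemize}
\item[1.] In the tied case the overlap is $\omega=\mu(\mathring S_1\mathring S_2)$. Initially $\mu(\mathring S_1\mathring S_2)=\mu(\mathring S_1^2\mathring S_2)=\mu(\mathring S_1\mathring S_2^2)=0$, and
\[
v:=4\,\Gamma_{12}\,\mu(S_1)\,\mu(\mathring S_2^2)\ne0.
\]
\item[2.] In the untied case the overlap is $\omega=(q^{(1)}_{12},q^{(2)}_{12})$. The initial student matrices are asymptotically free from those of the teacher, and
\[
v:=D_{11}\begin{pmatrix}q^{(1)}_{22}&q^{(2)}_{22}\\ q^{(2)}_{22}&q^{(1)}_{22}\end{pmatrix}\begin{pmatrix}\Gamma^{(1)}_{12}\\ \Gamma^{(2)}_{12}\end{pmatrix}\ne0.
\]
\end{itemize}
\end{assumption}

Let $N_{\rm wr}(c)=\inf\{n:|\omega^{(n)}|\ge c\}$.

\begin{corollary}
\label{cor:weak}
Under Assumptions \ref{as:basic}--\ref{as:signal}, take $\alpha_d=\eta/d$ with any $\eta>0$, and any $\gamma\ge0$. There are constants $c,c_1,c_2>0$ such that
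\[
\PP\big(c_1d^2\le N_{\rm wr}(c)\le c_2d^2\big)\to1.
\]
\end{corollary}

A standard Gaussian conditioning argument shows that the order $d^2$ is optimal over the teachers covered here. Let $g$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. Then $g$ is a valid untied teacher, and $3I+(g+g^\top)/\sqrt2$ is a valid tied teacher with probability tending to one.

\begin{proposition}
\label{prop:lower}
Let $S_2$ be either of these teachers. Let $\hat S$ be any estimator with $\|\hat S\|_F^2\le d$, computed from $n$ inputs and all their noiseless teacher logits. Then
\[
\E\big|\tau\big(\hat S^\top(S_2-\E S_2)\big)\big|\le\sqrt2\,(L\sqrt n+1)/d.
\]
\end{proposition}

\subsection{Strong recovery}

Without weight decay, we can follow SGD until it reaches the teacher. Consider tied attention with $\cC\succ0$ and the loss
\begin{equation}
\cL(G_1,G_2)=\Lambda(G_1)-\Lambda(G_2)-\langle\nabla\Lambda(G_2),G_1-G_2\rangle,\qquad G_k=(G_{ijk})_{i,j}.
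\label{eq:bregman}
\end{equation}
Here $\Lambda$ is convex, of class $C^5$ with polynomially bounded derivatives, and not affine on symmetric matrices. For $L\ge2$ and $\Lambda(G)=\sum_i\log\sum_je^{G_{ij}}$, this is the cross-entropy between the teacher's and the student's softmax attention maps, up to a term that does not depend on the student.

\begin{corollary}
\label{cor:strong}
Take the loss \eqref{eq:bregman} and $\gamma=0$. Suppose that $(S_1^{(0)},S_2)$ is independent of the data and converges strongly, that $\bar\mu_0(S_2^2)>0$, and that $\PP(S_1^{(0)}\succeq cI)\to1$ for some $c>0$. For every $\varepsilon>0$ there are $T,\eta_0>0$ such that, for $\alpha_d=\eta/d$ with $0<\eta\le\eta_0$,
\[
\PP\Big(d^{-1}\big\|S_1^{(n)}-S_2\big\|_F^2\le\varepsilon\Big)\to1\qquad\text{at }n=\lfloor Td^2/\eta\rfloor.
\]
\end{corollary}

The hypotheses hold for independent Gaussian student and teacher factors of widths $\lfloor\kappa_1d\rfloor$ and $\lfloor\kappa_2d\rfloor$, with $\kappa_1>1$ and any $\kappa_2>0$.

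\section{Conclusion and future work}

The moment description of extensive-rank attention holds for every polynomial parameterization, without weight decay, and up to the critical step size. It also determines operator norms. As a consequence, online SGD learns tied and untied attention at the optimal scale of $d^2$ samples.

Several questions are not settled here. For deep networks with uncentered logits, Assumption~\ref{as:fast} has to be checked case by case. We do not describe the dynamics after a finite $T_*$, and we do not extend the truncation bounds of \cite{xszk} to $\eta>0$. Non-Gaussian tokens remain open, as does the escape time when the signal in Assumption~\ref{as:signal} vanishes.

\begin{thebibliography}{99}\small
\bibitem{arnaboldi} L.~Arnaboldi, B.~Loureiro, L.~Stephan, F.~Krzakala and L.~Zdeborov\'a. Asymptotics of SGD in sequence-single index models and single-layer attention networks. Preprint, 2025.
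\bibitem{bevw} G.~Ben Arous, M.~A. Erdogdu, N.~M. Vural and D.~Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688, 2025.
\bibitem{bagj} G.~Ben Arous, R.~Gheissari and A.~Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem{biane} P.~Biane and R.~Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
\bibitem{boncoraglio} F.~Boncoraglio, E.~Troiani, V.~Erba and L.~Zdeborov\'a. Bayes optimal learning of attention-indexed models. Preprint, 2025.
\bibitem{borkar} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29, 1997.
\bibitem{bvh} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.
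\bibitem{fsw} Z.~Fan, Y.~Sun and Z.~Wang. Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49, 2021. arXiv:1903.09592.
\bibitem{gs} A.~Guionnet and D.~Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. \emph{Geom. Funct. Anal.} 18, 2009.
\bibitem{ht} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem{katzenberger} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{male} C.~Male. The norm of polynomials in large random and deterministic matrices. \emph{Probab. Theory Related Fields} 154, 2012.
\bibitem{martin} S.~Martin, G.~Biroli and F.~Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
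\bibitem{saad} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{weiyin} J.~Wei and Z.~Yin. Matrix approximation of free stochastic differential equations. arXiv:2612.18397, 2026.
\bibitem{xszk} Y.~Xu, M.~Sagitova, L.~Zdeborov\'a and F.~Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858, 2026.
\end{thebibliography}

\appendix

\section{Notation and quoted results}

We write $\alpha=\alpha_d$ and $\delta=\alpha/d$, so that $t_n=n\delta$, $\alpha\le C/d$ and $\alpha^2=(\eta+o(1))\delta$. Constants $C,c$ do not depend on $d$ or $n$. On tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Euclidean inner product and norm. The symbol $\Delta$ denotes a one-step increment. We write $\E_n$ for expectation given the past $\mathcal F_n$, before the sample of step $n$ is drawn. ``With high probability'' means with probability tending to one. We write $Z=O_*(u)$ if $(\E_n|Z|^k)^{1/k}\le C_ku$ for every $k$.

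For a standard Gaussian vector $z$, a matrix $M$, $k\ge2$, and a $C^1$ function $F$ of polynomial growth together with its gradient, hypercontractivity and integration by parts give
\begin{equation}
\|z^\top Mz-\Tr M\|_{L^k}\le Ck\|M\|_F,\qquad
\E\big[(z^\top Mz-\Tr M)F(z)\big]=\E\langle Mz,\nabla F(z)\rangle.
\label{eq:gauss}
\end{equation}

The following three results are needed only for strong convergence.

\begin{fact}[{\cite[Section~4.2]{fsw}, the real version of \cite{male}}]
\label{fact:fsw}
Suppose that deterministic matrix tuples converge strongly along a sequence of dimensions. Then they converge strongly jointly with any fixed number of independent normalized GOE matrices. In the limit, the latter are free semicircular elements, free from the deterministic tuple.
\end{fact}

Joint strong convergence therefore also holds with independent matrices of i.i.d.\ $\mathcal N(0,1/d)$ entries. Indeed, such a matrix is a multiple of an off-diagonal block of a $2d\times2d$ GOE matrix. Tensoring the deterministic tuple with the $2\times2$ matrix units preserves strong convergence, because injective $*$-homomorphisms are completely isometric.

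\begin{fact}[{\cite[Section~2.2.1]{bvh}}]
\label{fact:bvh}
Let $X=Z_0+\sum_iZ_i$ be an $n\times n$ Hermitian matrix, with $Z_0$ deterministic and the $Z_i$ independent, centered, Hermitian and of norm at most $\varrho$. Let $X^\circ$ be Gaussian with the same mean and covariance. Put $\varsigma^2=\|\E(X-Z_0)^2\|$ and $\varsigma_*^2=\sup_{|u|=|v|=1}\E|\langle u,(X-Z_0)v\rangle|^2$. For $y\ge0$, with probability at least $1-ne^{-y}$, the spectra of $X$ and $X^\circ$ are within Hausdorff distance
\[
C\big(\varsigma_*y^{1/2}+\varrho^{1/3}\varsigma^{2/3}y^{2/3}+\varrho y\big).
\]
\end{fact}

A \emph{pencil} is an expression $a_0\otimes1+\sum_ia_i\otimes z_i$ with Hermitian matrix coefficients $a_i$.

\begin{fact}[{\cite[Theorem~2.2]{ht}}]
\label{fact:ht}
Let $z$ and $z'$ be finite self-adjoint tuples in unital $C^*$-algebras. If the spectrum of every pencil at $z'$ is contained in its spectrum at $z$, then $\|p(z')\|\le\|p(z)\|$ for every polynomial $p$.
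\end{fact}

Applying Fact~\ref{fact:ht} in both directions in $C^*$-ultraproducts of matrix algebras gives the form we use. Let $Z,Z'$ be bounded sequences of Hermitian tuples such that, for each pencil, the Hausdorff distance between the two spectra tends to zero. Then $\|p(Z)\|-\|p(Z')\|\to0$ for every $p$. The same holds in probability, since a countable dense family of pencils suffices and one can pass to almost surely convergent subsequences.

\section{Theory in Section \ref{sec:general}}
\label{app:general}

\subsection{Gaussian estimates}

Parts (a) and (b) of the next lemma are essentially in \cite{xszk}. We include their short proofs.

\begin{lemma}
\label{lem:gauss}
Let $S,m$ be deterministic with $\|S\|,|m|\le R$. Define $G$ by the first formula in \eqref{eq:logits}, and let $G^\circ$ be Gaussian with the same mean and covariance. Let $\phi\in C^2$ have polynomially bounded derivatives. Uniformly in $(S,m)$:
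\begin{itemize}
\item[(a)] $\E\phi(G)=\E\phi(G^\circ)+O(d^{-1/2})$.
\item[(b)] In operator norm,
\[
\E[\phi(G)X_{ij}]=\frac1d\sum_{i',j',l}\E[\partial_{i'j'l}\phi(G)]\big(\cC^{(1)}_{ij,i'j'}S_l+\cC^{(2)}_{ij,i'j'}S_l^\top\big)+O(d^{-3/2}).
\]
\item[(c)] Let $Q,Q'$ be of the form $x_i^\top Ax_j-\cC_{ij}\Tr A$ with $\|A\|_F\le1$, and let $Q$ be uncorrelated with $G$. Then $\E[\phi(G)Q]=O(d^{-1/2})$ and $\E[\phi(G)QQ']=\E\phi(G)\,\E[QQ']+O(d^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=(\cC^{1/2}\otimes I)z$. Each coordinate of $G$ is $G_a=\E G_a+z^\top B_az-\Tr B_a$, where $B_a$ is symmetric, $\|B_a\|\le Cd^{-1/2}$ and $\|B_a\|_F\le C$. In particular, $G$ has bounded moments.

(a) Take $G^\circ$ independent of $G$, and set $G_u=\E G+\sqrt u\,(G-\E G)+\sqrt{1-u}\,(G^\circ-\E G)$. By \eqref{eq:gauss},
\[
\frac{d}{du}\E\phi(G_u)=\sum_{a,b}\E\big[(z^\top B_aB_bz-\Tr B_aB_b)\,\partial_a\partial_b\phi(G_u)\big].
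\]
This is $O(d^{-1/2})$ because $\|B_aB_b\|_F\le Cd^{-1/2}$.

(b) With $\mathbf C=\cC\otimes I$, Stein's identity gives $\E[\phi(G)(xx^\top-\mathbf C)]=\mathbf C\,\E[\nabla_x^2\phi(G)]\,\mathbf C$. The part $\sum_a\partial_a\phi\,\nabla_x^2G_a$ of the Hessian yields the main term. The rest is $\sum_{a,b}\partial_a\partial_b\phi\,\nabla_xG_a\nabla_xG_b^\top$. Its expectation has norm $O(1/d)$, since $\langle u,\nabla_xG_a\rangle=O_*(d^{-1/2})$ for unit vectors $u$. Take the $(i,j)$ block and divide by $\sqrt d$.

(c) Write $Q=z^\top Mz-\Tr M$ and $Q'=z^\top M'z-\Tr M'$, with $M,M'$ symmetric and of bounded Frobenius norm. The hypothesis says $\Tr MB_a=0$, so $z^\top MB_az=O_*(d^{-1/2})$. Then \eqref{eq:gauss} gives the first claim, and also
\[
\E[\phi(G)QQ']=2\E[\phi(G)\,z^\top MM'z]+O(d^{-1/2}).
\]
The nuclear norm of $B_aMM'$ is $O(d^{-1/2})$. A second use of \eqref{eq:gauss} thus replaces $2z^\top MM'z$ by $2\Tr MM'=\E[QQ']$, at a cost $O(d^{-1/2})$.
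\end{proof}

The same interpolation, applied to two Gaussian vectors, shows that $\Gamma^{(s)}$, $\Sigma^{(s)}$, $\nabla_m\Phi$ and $\nabla_m^2\Phi$ are locally Lipschitz on $\R^K\times\mathfrak Q$. By the implicit function theorem, a nondegenerate local minimizer of $\Phi(\cdot,q)$ continues to a locally unique branch of critical points. By local strong convexity, this branch is Lipschitz in $q$.

\subsection{Uniqueness}

\begin{lemma}
\label{lem:unique}
Two admissible solutions agree on their common interval.
\end{lemma}

\begin{proof}
Suppose that $(m,\mu)$ and $(m',\mu')$ agree at time $t_0$. By continuity, it suffices to show that they agree slightly beyond $t_0$. Let $R\ge1$ be a common growth constant near $t_0$, and put
\[
\epsilon_n(t)=\max_{|p|\le n}(2R)^{-|p|}\,|\mu_t(p)-\mu'_t(p)|\le2.
\]
Fix an integer $c$ that is large compared with the degrees of the $P_k$. Near $t_0$ the two means lie on the same branch. Hence the coefficients $\Gamma^{(s)},\Sigma^{(s)},\beta$ of the two solutions differ by at most $C\epsilon_c$.

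Subtract the two equations for a word of length $\ell\le n$. The change of coefficients contributes at most $C\ell^2R^\ell\epsilon_c\le C\ell(2R)^\ell\epsilon_c$. The $O(\ell)$ linear terms contribute at most $C\ell(2R)^\ell\epsilon_{n+c}$.

In $\cI$, two positions $i<j$ of the word produce $O(1)$ products $\mu(p_1)\mu(p_2)$ with
\[
|p_1|\ge j-i-1,\qquad |p_2|\ge\ell-1-(j-i),\qquad |p_1|+|p_2|\le\ell+c.
\]
Each product changes by at most $C(2R)^\ell\epsilon_{n+c}(2^{-|p_1|}+2^{-|p_2|})$. The sum over $i<j$ is again at most $C\ell(2R)^\ell\epsilon_{n+c}$.

Therefore $\epsilon_n(t)\le Cn\int_{t_0}^t\epsilon_{n+c}$. Iterating $k$ times gives
\[
\epsilon_n(t)\le2\,\frac{(C(t-t_0))^k}{k!}\prod_{j<k}(n+jc).
\]
This tends to zero as $k\to\infty$ when $Cc(t-t_0)<1$.
\end{proof}

\subsection{Moment expansion}

Fix a horizon $T>0$ and a number $R>\max\{C_0,\sup_s|\tilde m(s)|,\|D(\bar\mu_0)^{-1}\|\}$. Call a state \emph{regular} if $\|W\|\le R$, $|m|\le R$ and $D\succeq R^{-1}I$. Put
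\[
N=\lfloor T/\delta\rfloor,\qquad \zeta=N\wedge\inf\{n:W^{(n)}\text{ is not regular}\}.
\]
With $f=\nabla\cL(G)$, the stochastic gradient is $J[\Xi]$, where
\begin{equation}
\Xi_k=\sum_{i,j}f_{ijk}\big(X_{ij}+\mathbf 1_{\{k\in\cM\}}\cC_{ij}d^{-1/2}I\big).
\label{eq:Xi}
\end{equation}
Define the noise, the mean gradient and the empirical multiplier by
\[
\xi^{(n)}=\Xi-\E_n\Xi,\qquad b^{(n)}=\Big(\sum_{i,j}\cC_{ij}\E_nf_{ijk}\Big)_{k\in\cM},\qquad \beta^{(n)}=\sqrt d\,b^{(n)}.
\]
At regular states, Lemma~\ref{lem:gauss}(a) gives $b^{(n)}=\nabla_m\Phi(m^{(n)},q^{(n)})+O(d^{-1/2})$.

\begin{lemma}
\label{lem:step}
Uniformly over regular states, $\|\Delta W\|_F=O_*(\alpha\sqrt d)$ and, in operator norm,
\begin{equation}
\Delta W=-\delta\big(J[H+\beta^{(n)}]+\gamma W_{\cA}+O(d^{-1/2})\big)-\alpha J[\xi^{(n)}].
\label{eq:stepW}
\end{equation}
For every real polynomial $p$,
\begin{align}
\Delta\mu(p)&=O_*(\alpha d^{-1/2}),&\E_n\Delta\mu(p)&=\delta\big(\sF(p)-\beta^{(n)}\cdot\sE(p)+o(1)\big),\label{eq:stepmu}\\
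\Delta m&=O_*(\alpha),&\E_n\Delta m_{\cM}&=-\alpha Db^{(n)}+O(\alpha d^{-1/2}).\label{eq:stepm}
\end{align}
Here $H,\sF,\sE,D$ are evaluated at $(m^{(n)},\mu^{(n)})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gauss}(a,b) gives $\E_n\Xi=d^{-1}(H+\beta^{(n)}+O(d^{-1/2}))$, which proves \eqref{eq:stepW}. Let $Y_k=d^{-1/2}\sum_{i,j}f_{ijk}x_ix_j^\top$. Then
\[
\|Y\|_F=O_*(\sqrt d),\qquad \|\Delta W+\alpha J[Y]\|_F=O_*(\alpha).
\]
This gives the bound on $\|\Delta W\|_F$.

Expand $\tau(p(W+\Delta W))$ by degree in $\Delta W$. For predictable $A$ of bounded norm, \eqref{eq:gauss} gives $\tau(A\Xi_k)=O_*(d^{-1/2})$. So the linear term is $O_*(\alpha d^{-1/2})$, and its mean follows from \eqref{eq:stepW}.

A term of degree $j\ge2$ is at most $C\|\Delta W\|_F^j/d$. The terms of degree at least three are thus $O_*(\alpha^3\sqrt d)=O_*(\delta d^{-1/2})$. The quadratic term is $\alpha^2\tau(\dd^2p[J[Y]])+O_*(\delta d^{-1/2})$. For predictable $A,B$ of bounded norm, \eqref{eq:gauss} gives
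\begin{align*}
\tau(AY_kBY_l^\top)&=\sum_{i,j,i',j'}f_{ijk}f_{i'j'l}\,\frac{x_j^\top Bx_{j'}}{d}\,\frac{x_{i'}^\top Ax_i}{d}\\
&=\tau(A)\tau(B)\sum_{i,j,i',j'}\cC^{(1)}_{ij,i'j'}f_{ijk}f_{i'j'l}+O_*(d^{-1/2}).
\end{align*}
By Lemma~\ref{lem:gauss}(a), its mean is $\Sigma^{(1)}_{kl}\tau(A)\tau(B)+O(d^{-1/2})$. Transposing one factor $Y$ exchanges $\cC^{(1)}$ and $\cC^{(2)}$, which gives the other cases of \eqref{eq:ito}. Since $\alpha^2=(\eta+o(1))\delta$, this proves \eqref{eq:stepmu}. Taking $p=P_k$ and multiplying by $\sqrt d$ gives \eqref{eq:stepm}.
\end{proof}

The stopped martingale part of $\mu^{(n)}(p)$ has variance $O(N\alpha^2/d)=O(\alpha)$. By Doob's inequality, uniformly in $n\le\zeta$,
\begin{equation}
\mu^{(n)}(p)=\mu^{(0)}(p)+\delta\sum_{j<n}\big(\sF^{(j)}(p)-\beta^{(j)}\cdot\sE^{(j)}(p)\big)+\oP(1).
\label{eq:E1}
\end{equation}
Next, cut $[0,N]$ into $O(d)$ windows of $\lceil1/\alpha\rceil$ steps. By Burkholder's inequality, the maximal oscillation of the stopped martingale part of $m$ on one window has fourth moment $O(\alpha^2)$. Since $d\alpha^2\to0$, a union bound applies. For each fixed $s$, uniformly over $n'\le n\le\zeta$ with $(n-n')\alpha\le s$, we get
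\begin{equation}
m^{(n)}_{\cM}-m^{(n')}_{\cM}=-\alpha\sum_{n'\le j<n}D^{(j)}\nabla_m\Phi(m^{(j)},q^{(j)})+\oP(1).
\label{eq:E2}
\end{equation}

The multiplier $\beta^{(n)}$ is of order $\sqrt d$ during the fast phase. It is nevertheless bounded in $L^2$.

\begin{lemma}
\label{lem:dissipation}
The quantity $\|\beta\|_2^2:=\delta\sum_{n<\zeta}|\beta^{(n)}|^2$ satisfies $\E\|\beta\|_2^2\le C$.
\end{lemma}

\begin{proof}
Let $\mathcal R(S,m)=\E\cL(G)$ be the finite-$d$ population loss, with $S$ and $m$ treated as separate arguments in \eqref{eq:logits}. At a regular state, $|\mathcal R|\le C$ and $\nabla_m\mathcal R=b^{(n)}$. Lemma~\ref{lem:gauss}(b) gives $\|\nabla_S\mathcal R\|\le C/d$.

By Lemma~\ref{lem:step}, $u:=|\Delta m|+d^{-1/2}\|\Delta S\|_F=O_*(\alpha)$. On an independent sample, the step changes the logits by at most $C_ku$ in $L^k$. Taylor's formula and polynomial growth give $\Delta\mathcal R=O_*(\alpha)$ and
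\[
\Delta\mathcal R=b^{(n)}\cdot\Delta m_{\cM}+\langle\nabla_S\mathcal R,\Delta S\rangle+O_*(\alpha^2).
\]
The part of $\Delta S$ that is nonlinear in $\Delta W$ has nuclear norm $O_*(\alpha^2d)$. Also $\|\E_n\Delta W\|\le C\delta(1+|\beta^{(n)}|)$ by \eqref{eq:stepW}. Using \eqref{eq:stepm}, we obtain
\[
\E_n\Delta\mathcal R\le-\delta\,\beta^{(n)\top}D\beta^{(n)}+C\delta(1+|\beta^{(n)}|)\le-\frac{\delta}{2R}|\beta^{(n)}|^2+C\delta.
\]
Sum over $n<\zeta$ and take expectations. Only the last step can leave the regular set, so
\[
\E\Big|\sum_{n<\zeta}\Delta\mathcal R\Big|\le C+\Big(\E\sum_{n<\zeta}|\Delta\mathcal R|^2\Big)^{1/2}\le C+C(N\alpha^2)^{1/2}\le C.\qedhere
\]
\end{proof}

\subsection{Uniform spectral bounds}

\begin{lemma}
\label{lem:net}
For $n<N$, let $A_n,B_n$ be $\mathcal F_n$-measurable matrices of norm at most one. Let $g_n=O_*(1)$ be real and $\mathcal F_{n+1}$-measurable, with $\E_ng_n^4\le\rho_n^4$ for deterministic $\rho_n$. Let $Z_n$ be $g_nA_nx_i^{(n)}x_j^{(n)\top}B_n$ or $g_nA_nB_n$. With high probability, for all $n'\le n\le N$,
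\[
\Big\|\frac{\alpha}{\sqrt d}\sum_{n'\le l<n}(Z_l-\E_lZ_l)\Big\|\le C\Big(\delta\sum_{n'\le l<n}\rho_l^2\Big)^{1/2}+o(1),
\]
where $C$ depends only on $\cC$ and $\eta$.
\end{lemma}

\begin{proof}
Note that $N\le C\alpha^{-2}$. Replacing $g_n$ by $g_n\mathbf 1_{\{|g_n|\le\alpha^{-1/4}\}}$ changes $Z_n$ by $O(\alpha^k)$ in expected norm, for every $k$. The total change is negligible, so we assume $|g_n|\le\alpha^{-1/4}$.

For unit vectors $u,v$, we have $u^\top Z_nv=g_nQ$. Conditionally on $\mathcal F_n$, $Q$ is a bounded constant or a product of two centered Gaussians of bounded variance. By Cauchy--Schwarz, for $k\ge2$,
\[
\E_n|g_nQ|^k\le\alpha^{-(k-2)/4}\rho_n^2(\E_nQ^{2k})^{1/2}\le k!\,C^k\alpha^{-(k-2)/4}\rho_n^2.
\]
Bernstein's inequality for martingales gives, outside an event of probability $2e^{-y}$,
\[
\Big|\frac{\alpha}{\sqrt d}\sum_{n'\le l<n}u^\top(Z_l-\E_lZ_l)v\Big|\le C\Big(\alpha y\,\delta\sum_{n'\le l<n}\rho_l^2\Big)^{1/2}+C\alpha^{3/4}d^{-1/2}y.
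\]
Take $y=5d+3\log N$, so that $\alpha y\to5\eta$ and $\alpha^{3/4}d^{-1/2}y\to0$. Take a union bound over the pairs $(n',n)$ and over $u,v$ in a $1/4$-net of the sphere with at most $9^d$ points. The operator norm is at most twice the maximum over this net.
\end{proof}

Each component of $\mathbf 1_{\{n<\zeta\}}J[\xi^{(n)}]$ is a linear combination of a bounded number of terms $d^{-1/2}(Z_n-\E_nZ_n)$. Summing \eqref{eq:stepW} therefore gives, uniformly in $n'\le n\le\zeta$,
\begin{equation}
\|W^{(n)}-W^{(n')}\|\le C(1+\|\beta\|_2)\sqrt{t_n-t_{n'}}+\oP(1).
\label{eq:E3}
\end{equation}

\subsection{Compactness of the empirical trajectories}

A \emph{good sequence} is a choice of one realization of SGD for each $d$ in an unbounded set, with the following properties:
\begin{itemize}
\item $\|W^{(0)}\|\le C_0$, and the initial means and moments converge to their limits;
\item $\|\beta\|_2$ is bounded;
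\item the error terms in \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} tend to zero, for every word $p$ and every integer $s$.
\end{itemize}
There are countably many error terms, and $\|\beta\|_2$ is tight by Lemma~\ref{lem:dissipation}. Hence any events whose probabilities do not tend to zero contain a good sequence. To prove a convergence in probability, it thus suffices to prove it along some subsequence of each good sequence.

By \eqref{eq:E3} and the Arzel\`a--Ascoli theorem, each good sequence has a subsequence along which $t_\zeta\to\theta\in[0,T]$ and
\[
\max_{n\le\zeta}|\mu^{(n)}(p)-\mu_{t_n\wedge\theta}(p)|\to0\qquad\text{for every }p,
\]
with $\mu$ continuous. We may also assume that the step functions $\beta^{(n)}\mathbf 1_{\{n<\zeta\}}$ converge weakly in $L^2[0,T]$. Let $I\subseteq[0,\theta]$ be the largest interval containing $0$ that carries a continuous branch $m(t)$ of nondegenerate local minimizers of $\Phi(\cdot,q(\mu_t))$ with $m(0)=m^\star$. It is relatively open in $[0,\theta]$.

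\begin{lemma}
\label{lem:limit}
Along such a subsequence, $\theta>0$ and $\max_{n\alpha\le s}|m^{(n)}-\tilde m(n\alpha)|\to0$ for every $s$. The pair $(m,\mu)$ is admissible on $I$, and the weak limit of $\beta^{(n)}$ is its multiplier there. If $I=[0,\theta]$, then for every $\varepsilon>0$,
\begin{equation}
\max_{\varepsilon\le t_n\le t_\zeta}|m^{(n)}-m(t_n\wedge\theta)|\to0,\qquad
\max_{n\le\zeta}|m^{(n)}|\le\max\{\sup|\tilde m|,\sup|m|\}+o(1).
\label{eq:track}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Tracking the branch.}
Fix $\theta'\in I$. Consider the steps $n\le\zeta$ with $t_n\le\theta'$, or all $n\le\zeta$ if $\theta'=\theta$. For $t\le\theta'$, define the frozen flow
\[
\dot z_{\cM}=-D(\mu_t)\nabla_m\Phi(z,q(\mu_t)).
\]
Near $m(t)$, the quadratic form of $D(\mu_t)^{-1}$ at $z-m(t)$ decays exponentially along this flow, uniformly in $t\le\theta'$. So there are $\rho_0,s_1,C$ with the following property. A solution starting within $\rho\le\rho_0$ of $m(t)$ stays within $C\rho$ of it, and is within $\rho/2$ at time $s_1$.

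Over $O(1/\alpha)$ steps, $D^{(n)}$ and $q^{(n)}$ stay within $o(1)$ of their limits at the starting time. By \eqref{eq:E2} and Gr\"onwall's inequality, $m^{(n)}$ then follows the frozen flow up to $o(1)$. This is uniform over windows of a given length on which the frozen solutions are uniformly bounded.

On a first window, the frozen flow is \eqref{eq:fast}. Choose this window long enough that $\tilde m$ ends within $\rho/2$ of $m^\star$. Give each later window $\lceil s_1/\alpha\rceil$ steps. By induction, for large $d$ each of them starts within $\rho$ of the branch, stays within $C\rho+o(1)$, and ends within $\rho/2+o(1)$. Since $\rho$ is arbitrary, \eqref{eq:track} holds over the steps considered.

\emph{Step 2: The limit interval is not a point.}
If $\theta=0$, then Step~1 and \eqref{eq:E3} show that $W^{(\zeta)}$ is regular for large $d$, by the choice of $R$. This contradicts $\zeta<N$. Hence $\theta>0$, and the first window gives the convergence on the fast scale.

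\emph{Step 3: Passing to the limit.}
On $(0,\theta')$, $\sF^{(j)}(p)$ converges boundedly and pointwise, $\sE^{(j)}(p)$ converges uniformly, and $\beta^{(j)}$ converges weakly to some $\beta$. Thus \eqref{eq:E1} gives the first equation of \eqref{eq:slow} in integral form. For $k\in\cM$ we have $\mu^{(n)}(P_k)=m_k^{(n)}/\sqrt d\to0$. Taking $p=P_k$ yields $D\beta=(\sF(P_k))_k$ almost everywhere, which identifies $\beta$. The remaining conditions of admissibility are inherited from regular states.
\end{proof}

\subsection{Well-posedness and proof of Theorem \ref{thm:main}(i)}

Lemmas \ref{lem:unique} and \ref{lem:limit} give the maximal solution, the bound $T_*>0$ and the convergence on the fast scale. They also show that every limit above satisfies
\begin{equation}
[0,\theta]\cap[0,T_*)\subseteq I\subseteq[0,T_*],\qquad (m,\mu)=(\bar m,\bar\mu)\ \text{ on }[0,\theta]\cap[0,T_*).
\label{eq:identify}
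\end{equation}
Indeed, if $I=[0,\theta')$ with $\theta'\le\theta$ and $\theta'<T_*$, then $\bar m(\theta')$ would extend the branch.

Let $\bar\beta$ be the multiplier of the maximal solution, and define the drift
\[
\cB_t(w)=J[H+\bar\beta(t)]+\gamma w_{\cA},
\]
with the coefficients of $H$ evaluated at $(\bar m(t),\bar\mu_t)$. This is a tuple of polynomials in $w$. Its coefficients, like $\bar m$, are deterministic and locally Lipschitz in $t$.

\begin{lemma}
\label{lem:stopped}
Let $T<T_*$, and let $R$ also exceed the suprema of $|\bar m|$ and $\|D^{-1}\|$ on $[0,T]$. Then SGD follows $(\bar m,\bar\mu)$ up to step $\zeta$. With high probability, either $\zeta=N$ or $\|W^{(\zeta)}\|>R$. Moreover, uniformly in $n'\le n\le\zeta$,
\begin{gather}
W^{(n)}=W^{(0)}-\delta\sum_{j<n}\cB_{t_j}(W^{(j)})-\alpha\sum_{j<n}J_{W^{(j)}}[\xi^{(j)}]+\oP(1),\label{eq:averaged}\\
\|W^{(n)}-W^{(n')}\|\le C_R\sqrt{t_n-t_{n'}}+\oP(1).\label{eq:holder}
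\end{gather}
The errors are in operator norm, and $C_R$ is deterministic.
\end{lemma}

\begin{proof}
By \eqref{eq:identify}, every limit has $I=[0,\theta]$ and coincides with $(\bar m,\bar\mu)$. Lemma~\ref{lem:limit} gives the first two claims. It also gives
\[
\max_{n\le\zeta}\Big|\delta\sum_{j<n}\big(\beta^{(j)}-\bar\beta(t_j)\big)\Big|\toP0.
\]
Sum \eqref{eq:stepW}. The coefficients of $H$ are bounded and converge uniformly away from $t=0$, so they may be replaced by their limits.

It remains to control $\delta\sum_{j<n}J_{W^{(j)}}[\beta^{(j)}-\bar\beta(t_j)]$. Freeze $W$ on time blocks of length $h$. By \eqref{eq:E3} and Lemma~\ref{lem:dissipation}, this costs $O_{\PP}(1)\sqrt h+\oP(1)$, where the $O_{\PP}(1)$ factor does not depend on $h$. Each of the finitely many frozen blocks contributes $\oP(1)$. Letting $h\to0$ proves \eqref{eq:averaged}, and Lemma~\ref{lem:net} then gives \eqref{eq:holder}.
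\end{proof}

If the norms are bounded in probability on $[0,T]$, then $\limsup_d\PP(\zeta<N)\to0$ as $R\to\infty$. So SGD follows the limit on $[0,T]$. For $R\ge C_0+1$, \eqref{eq:holder} excludes an exit before time $(2C_R)^{-2}$ with high probability. This proves Theorem~\ref{thm:main}(i).

\begin{lemma}
\label{lem:continuation}
Suppose that $T_*<\infty$, and that for some $R_0$ we have $\PP(\max_{t_n\le T}\|W^{(n)}\|\le R_0)\to1$ for every $T<T_*$. Then $|\bar m|+\|D^{-1}\|+\|(\nabla_m^2\Phi)^{-1}\|$ is unbounded on $[0,T_*)$. In particular, $\cM\neq\emptyset$.
\end{lemma}

\begin{proof}
Suppose this quantity is bounded. Take the horizon $T_*+1$, and take $R$ larger than this bound and than $R_0$. By Lemma~\ref{lem:stopped} and a diagonal choice, there is a good sequence with $\theta\ge T_*$ along which $\max_{t_n\le T}\|W^{(n)}\|\le R_0$ eventually, for each $T<T_*$.

A limit point of $\bar m(t)$ as $t\uparrow T_*$ is a nondegenerate local minimizer for $q(\mu_{T_*})$. By local uniqueness, $\bar m$ coincides near $T_*$ with the branch through this point. Hence $T_*\in I$.

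If $\theta=T_*$, then \eqref{eq:E3} and \eqref{eq:track} show that $W^{(\zeta)}$ is regular for large $d$, which contradicts $\zeta<N$. If $\theta>T_*$, the relatively open interval $I$ extends beyond $T_*$, which contradicts \eqref{eq:identify}.
\end{proof}

\subsection{Strong convergence of the gradient noise}

\begin{lemma}
\label{lem:block}
Along any unbounded set of dimensions, let $Z$ be a deterministic real tuple that converges strongly. Let $(S,m)$ be deterministic, with $\|S\|$ bounded and with $m$ and the overlaps $q$ of $S$ convergent. Let $\xi_1,\dots,\xi_\ell$ be independent copies of $\Xi-\E\Xi$, computed at $(S,m)$, where $\ell\delta\to h$. Put $\sN=\alpha\sum_n\xi_n$. Then $(Z,\sN)$ converges strongly. Its limit depends only on $\eta h$ and on the limits of $Z$ and $(m,q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Covariance.}
The last term of \eqref{eq:Xi} contributes to $\sN$ a multiple of the identity with variance $O(\ell\alpha^2/d)=O(\alpha)$. We discard it. For $\|A\|_F=1$ we then have
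\[
\langle A,\Xi\rangle=d^{-1/2}\sum_{i,j,k}f_{ijk}Q_{ijk},\qquad Q_{ijk}=x_i^\top A_kx_j-\cC_{ij}\Tr A_k.
\]
So the covariance operator of $\sN$ has norm $O(\ell\alpha^2/d)=O(1/d)$.

Let $\Pi$ project each of the $K$ components onto the orthogonal complement of $\operatorname{span}\{S_l,S_l^\top\}$. The rank of $1-\Pi$ is at most $2K^2$. If $A=\Pi A$, then each $Q_{ijk}$ is uncorrelated with $G$. Lemma~\ref{lem:gauss}(a,c) gives, in operator norm,
\begin{equation}
d\operatorname{Cov}(\Pi\sN)=\eta h\,\Pi\sK\Pi+o(1),\qquad
\langle A,\sK A\rangle:=\sum_{k,l}\big(\Sigma^{(1)}_{kl}\Tr A_kA_l^\top+\Sigma^{(2)}_{kl}\Tr A_kA_l\big).
\label{eq:cov}
\end{equation}
Here $\Sigma^{(s)}$ is taken at the limit of $(m,q)$. The operator $\sK$ acts on symmetric and antisymmetric parts through the positive semidefinite matrices $\Sigma^{(1)}\pm\Sigma^{(2)}$. It commutes with $\Pi$.

Since $\|\xi_n\|_F=O_*(\sqrt d)=O_*(\alpha^{-1/2})$, we may truncate $\xi_n$ to $\|\xi_n\|_F\le\alpha^{-3/4}$ and recenter it. This changes $\sN$ by $O(\alpha^k)$ in mean square Frobenius norm, for every $k$. The covariance estimates are preserved, and each summand of $\sN$ now has norm $O(d^{-1/4})$.

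\emph{Step 2: The Gaussian model.}
Let $\sN^\circ$ be centered Gaussian with the covariance of $\sN$. Let $g$ be a $K$-tuple of matrices with i.i.d.\ $\mathcal N(0,1/d)$ entries. Couple them so that $\Pi\sN^\circ=(d\operatorname{Cov}(\Pi\sN))^{1/2}g$.

By \eqref{eq:cov} and the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$, the Gaussian tuple $\Pi(\sN^\circ-(\eta h\sK)^{1/2}g)$ has covariance $o(1/d)$. The net used in Lemma~\ref{lem:net} shows that its operator norm is $\oP(1)$. The components in the range of $1-\Pi$ have expected squared Frobenius norm $O(1/d)$. Thus
\[
\|\sN^\circ-(\eta h\sK)^{1/2}g\|\toP0.
\]
The components of $\sK^{1/2}g$ are fixed linear combinations of the $g_l$ and $g_l^\top$. By Fact~\ref{fact:fsw}, $(Z,\sN^\circ)$ converges strongly, to a limit of the stated kind.

\emph{Step 3: Norms.}
Replace each real matrix $A$ by its Hermitian parts $(A+A^\top)/2$ and $(A-A^\top)/(2\mathrm i)$. A fixed pencil in $(Z,\sN)$ satisfies the hypotheses of Fact~\ref{fact:bvh}, with
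\[
\varrho=O(d^{-1/4}),\qquad \varsigma_*=O(d^{-1/2}),\qquad \varsigma\le C\sqrt d\,\varsigma_*=O(1).
\]
Its Gaussian model is the same pencil in $(Z,\sN^\circ)$. Taking $y=\log^2d$, the two spectra are within $\oP(1)$. In particular, $\|\sN\|$ is bounded with high probability. Fact~\ref{fact:ht} gives $\|p(Z,\sN)\|-\|p(Z,\sN^\circ)\|\toP0$ for every $p$.

\emph{Step 4: Moments.}
We use Lindeberg's method. Let $p$ be a word and let $\chi\in C^3$ be bounded with bounded derivatives. The third derivative of $A\mapsto\chi(\tau(p(Z,A)))$ in a direction $A'$ is at most $C(1+\|A\|)^c\|A'\|_F^3/d$.

Replace the summands of $\sN$ one at a time by independent Gaussians of the same covariance. Both kinds of summand have Frobenius norm $O_*(\alpha\sqrt d)$. Each hybrid sum has norm $O(\sqrt{\log d})$ in every $L^k$, by the matrix Bernstein and matrix Gaussian series inequalities \cite{tropp}. The expectation therefore changes in total by at most
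\[
C\ell\alpha^3\sqrt d\,(\log d)^c=O\big(d^{-1/2}(\log d)^c\big).
\]
So $\tau(p(Z,\sN))$ has the same deterministic limit as $\tau(p(Z,\sN^\circ))$.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:main}(ii)}

Fix $T<T_*$, and choose $R_0$ such that $|\bar\mu_t(p)|\le R_0^{|p|}$ on $[0,T]$. Take $R\ge R_0+1$ as in Lemma~\ref{lem:stopped}. Call $T'\le T$ \emph{safe} if $\PP(\zeta\ge\lfloor T'/\delta\rfloor)\to1$. Steps 1 and 2 prove \eqref{eq:norms} on $[0,T']$ for every safe $T'$. Step~3 shows that $T$ is safe.

\paragraph{Step 1: An Euler scheme.}
Fix $h\in(0,1)$, let $\ell=\lceil h/\delta\rceil$, and put $\underline n=\ell\lfloor n/\ell\rfloor$. Define $\hat\xi^{(n)}$ like $\xi^{(n)}$, from the same sample, but with the logits computed at the frozen state $(S^{(\underline n)},\bar m(t_{\underline n}))$. Set $\hat\xi^{(n)}=0$ if $\underline n\ge\zeta$. Let $\hat W^{(0)}=W^{(0)}$ and
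\[
\hat W^{(n+1)}=\hat W^{(n)}-\delta\,\cB_{t_{\underline n}}(\hat W^{(\underline n)})-\alpha J_{\hat W^{(\underline n)}}[\hat\xi^{(n)}].
\]
We claim that there is $\lambda$ such that, for all small $h$, with high probability,
\begin{equation}
\|W^{(n)}-\hat W^{(n)}\|\le h^{1/4}e^{\lambda t_n}\qquad\text{for all }n\le\zeta.
\label{eq:euler}
\end{equation}
By Lemma~\ref{lem:stopped}, there is $C'$ independent of $h$ such that, with high probability,
\begin{equation}
\|W^{(n)}-W^{(\underline n)}\|+\mathbf 1_{\{\underline n>0\}}|m^{(n)}-\bar m(t_{\underline n})|\le C'\sqrt h\qquad\text{for all }n\le\zeta.
\label{eq:osc}
\end{equation}
Assume $h^{1/4}e^{\lambda T}\le1$. Let $\zeta'$ be the minimum of $\zeta$ and the first step at which the inequality in \eqref{eq:euler} or \eqref{eq:osc} fails. Put $\rho_n=h^{1/4}e^{\lambda t_n}+\mathbf 1_{\{\underline n=0\}}$.

For $n<\zeta'$, the drifts in \eqref{eq:averaged} and in the scheme differ by at most $C\rho_n$. The noise terms differ by
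\[
\big(J_{W^{(n)}}-J_{\hat W^{(\underline n)}}\big)[\xi^{(n)}]+J_{\hat W^{(\underline n)}}[\xi^{(n)}-\hat\xi^{(n)}].
\]
In the first part, each term has predictable matrix factors whose norms have product at most $C\rho_n$. In the second part, the scalar weights are differences of $\nabla\cL$ at two logit tensors, and they are $O_*(\rho_n)$ by \eqref{eq:gauss} and \eqref{eq:osc}. Lemma~\ref{lem:net} applies to both parts. Uniformly in $n\le\zeta'$, it gives
\[
\|W^{(n)}-\hat W^{(n)}\|\le C\Big(\delta\sum_{j<n}\rho_j^2\Big)^{1/2}+\oP(1)\le C''\big(\lambda^{-1/2}h^{1/4}e^{\lambda t_n}+h^{1/2}\big)+\oP(1),
\]
where $C''$ does not depend on $h$ or $\lambda$. Take $\lambda=(4C'')^2$, and then $h$ so small that $C''h^{1/4}\le1/4$. The right side is at most $\frac12h^{1/4}e^{\lambda t_n}+\oP(1)$. With high probability, neither inequality then fails at $\zeta'$. This proves \eqref{eq:euler}.

\paragraph{Step 2: Strong convergence up to a safe time.}
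Let $T'$ be safe and $0<t\le T'$. Put $k=\lceil t/h\rceil-1$ and
\[
\sN_j=\alpha\sum_{j\ell\le n<(j+1)\ell}\hat\xi^{(n)},\qquad j<k.
\]
We show by induction on $j$ that $(W^{(0)},\sN_0,\dots,\sN_j)$ converges strongly. Since $T'$ is safe, $j\ell<\zeta$ with high probability, and $q^{(j\ell)}\toP q(\bar\mu_{jh})$. Conditionally on $\mathcal F_{j\ell}$, the tuple $\sN_j$ is then as in Lemma~\ref{lem:block}, with $Z=(W^{(0)},\sN_0,\dots,\sN_{j-1})$. Every subsequence of dimensions has a further subsequence along which the hypotheses of that lemma hold almost surely, with deterministic limits. The lemma and dominated convergence complete the induction.

Now $\hat W^{(k\ell)}$ is a polynomial in $(W^{(0)},\sN_0,\dots,\sN_{k-1})$ of fixed degree, with convergent deterministic coefficients. So it converges strongly. By \eqref{eq:euler} and \eqref{eq:holder}, it is within $Ch^{1/4}$ of $W(t):=W^{(\lfloor t/\delta\rfloor)}$ with high probability.

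Write $\|A\|_{2s}=\tau((A^*A)^s)^{1/2s}\le\|A\|$. Given $p$ and $\varepsilon>0$, choose $h$ small and then $s$ large. With high probability,
\[
\|p(W(t))\|\le\|p(\hat W^{(k\ell)})\|+\varepsilon\le\|p(\hat W^{(k\ell)})\|_{2s}+2\varepsilon\le\|p(W(t))\|_{2s}+3\varepsilon\le\|p\|_{\bar\mu_t}+4\varepsilon.
\]
The matching lower bound follows from the convergence of moments. At $t=0$, strong convergence is the hypothesis. By \eqref{eq:holder}, the convergence is uniform on $[0,T']$.

\paragraph{Step 3: Extending the safe interval.}
The time $0$ is safe. If $T'$ is safe, Step~2 gives $\|W(T')\|\le R_0+\oP(1)$. By \eqref{eq:holder}, the norm stays below $R_0+\frac12+\oP(1)$ for a further time $(2C_R)^{-2}$. By Lemma~\ref{lem:stopped}, the time $\min\{T,T'+(2C_R)^{-2}\}$ is therefore safe. After finitely many repetitions, $T$ is safe.

This proves the convergence statements in (ii). If $\max_a\|w_a\|_{\bar\mu_t}$ is bounded on $[0,T_*)$ and $T_*<\infty$, then \eqref{eq:norms} supplies the hypothesis of Lemma~\ref{lem:continuation}. That lemma gives the last statement. \qed

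\section{Theory in Section \ref{sec:special}}

\subsection{Proof of Corollary \ref{cor:special}}

\paragraph{Step 1: Reduction to square matrices.}
In the tied case, an SGD step multiplies $W_k$ on the left by a matrix that depends only on the sample and on $S$. The recursion for $S$ is thus unchanged if we replace $W_k^{(0)}$ by $(S_k^{(0)})^{1/2}$.

In the untied case, the same holds for the stacked matrix $M_k=\binom{U_k}{V_k}$ and the product $M_kM_k^\top$. Replace $M_k^{(0)}$ by the $2d\times2d$ matrix $(M_k^{(0)}M_k^{(0)\top})^{1/2}$. Then $S_k$ is a polynomial in its four square blocks.

In both cases the new weights are uniform limits of polynomials in the given matrices, by the Weierstrass theorem. Convergence of moments and strong convergence carry over.

\paragraph{Step 2: The equations.}
For tied attention, $J_k[y]=(y_k+y_k^\top)w_k$, and substituting this into \eqref{eq:slow} gives \eqref{eq:tied}. For untied attention, $J$ sends $y_k$ to $(y_kV_k,\,y_k^\top U_k)$. Thus
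\begin{equation}
\dd S_k[J[y]]=y_kV_kV_k^\top+U_kU_k^\top y_k,\qquad \dd^2S_k[J[y]]=y_kS_k^\top y_k.
\label{eq:untiedJ}
\end{equation}
Since $\bar\mu_t(S_k)=0$, this gives \eqref{eq:untied}. The same computation for $U_kU_k^\top+V_kV_k^\top$ gives
\begin{equation}
\dot D_{kk}=-4\mu(H_kS_k^\top)+(\eta\Sigma^{(1)}_{kk}-2\gamma)D_{kk}.
\label{eq:Ddot}
\end{equation}

\paragraph{Step 3: Large weight decay.}
Let $\gamma\ge1$, and set $B=0$ in the tied case. Apply Lemma~\ref{lem:stopped} with large $R$ and a horizon $T'\le T$, $T'<T_*$. Let $\zeta_1$ be the minimum of $\zeta$ and the first step at which $\|W\|>C_0+1$ or $|m|>B+1$. By \eqref{eq:track}, the exit through $m$ has vanishing probability.

Before $\zeta_1$, the matrices $H_k$ and the moments of $f$ are bounded independently of $\gamma$. So is $\bar\beta$, up to $\oP(1)$. This follows from \eqref{eq:untied}, the convergence of moments, and the bound $|\tau(HA)|\le\|H\|\tau(A)$ for $A\succeq0$.

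For $a\in\cA$, put $Y^{(n)}=W_a^{(n)}+\gamma\delta\sum_{j<n}W_a^{(j)}$. By \eqref{eq:averaged} and Lemma~\ref{lem:net},
\[
\|Y^{(n)}-Y^{(n')}\|\le C\sqrt{t_n-t_{n'}}+\oP(1)\qquad\text{for }n'\le n\le\zeta_1,\ t_n-t_{n'}\le2,
\]
with $C$ independent of $\gamma$ and $T'$. Variation of constants and summation by parts give
\[
\|W_a^{(n)}\|\le(1-\gamma\delta)^{n-n'}\|W_a^{(n')}\|+\max_{n'\le j\le n}\|Y^{(n)}-Y^{(j)}\|.
\]
Iterate this over blocks of $\lceil1/(\gamma\delta)\rceil$ steps. We obtain $\max_{n\le\zeta_1}\|W^{(n)}\|\le C_0+C\gamma^{-1/2}+\oP(1)$. For large $\gamma$, the norm therefore stays below $C_0+1$ on $[0,T']$ with high probability, and Theorem~\ref{thm:main}(i) applies.

It remains to show that $T_*>T$. In the tied case this is Lemma~\ref{lem:continuation}. In the untied case, the matrix inequality $|\tau(H_kS_k^\top)|\le\frac12\|H_k\|D_{kk}$ passes to the limit. Then \eqref{eq:Ddot} gives $D_{kk}(t)\ge D_{kk}(0)e^{-(C+2\gamma)t}$. So $D^{-1}$ is bounded on $[0,T]\cap[0,T_*)$, and Lemma~\ref{lem:continuation} applies again. \qed

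\subsection{Proofs of Corollary \ref{cor:weak} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
The It\^o term does not enter the derivative of the overlap. In the tied case, $\cI(S_1S_2)=\sigma_{11}\mu(S_1)\mu(S_2)=\cI(S_1)\mu(S_2)$, so it cancels in $\omega$. In the untied case, \eqref{eq:untiedJ} shows that $\cI(S_1S_2)$ and $\cI(S_1S_2^\top)$ are multiples of $\mu(S_1)\mu(S_2)=0$.

The rest is the computation of \cite{xszk}. In the tied case,
\[
\dot\omega=-4\Gamma_{11}\,\mu(S_1^2\mathring S_2)-4\Gamma_{12}\,\mu(S_1S_2\mathring S_2)-2\gamma\omega,
\]
which equals $-v$ at $t=0$. In the untied case,
\[
\dot q^{(1)}_{12}=-\mu\Big(\big[(H_1+\beta_1)V_1V_1^\top+U_1U_1^\top(H_1+\beta_1)\big]S_2^\top\Big)-2\gamma q^{(1)}_{12}.
\]
At $t=0$, freeness and $\mu(S_2)=0$ reduce this to $-D_{11}(\Gamma^{(1)}_{12}q^{(1)}_{22}+\Gamma^{(2)}_{12}q^{(2)}_{22})$. Replacing the final factor $S_2^\top$ by $S_2$ gives the other component. So again $\dot\omega(0)=-v$.

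Hence the limiting overlap is $-vt+o(t)$. Choose $T_+>0$ small enough that Theorem~\ref{thm:main}(i) applies and $2c:=|\omega(T_+)|>0$. Choose $T_->0$ such that $|\omega|<c/2$ on $[0,T_-]$. With high probability, the empirical overlap first reaches $c$ between the times $T_-$ and $T_+$. Finally, $n=t_nd^2/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The matrix $Z=S_2-\E S_2$ is an isotropic Gaussian on the space of all matrices or of symmetric matrices, with variance at most $2/d$ in each unit direction. Condition on the inputs and on the internal randomness of the estimator. The logits are functions of an orthogonal projection $\Pi Z$ of rank at most $nL^2$. So $\hat S$ is independent of $(1-\Pi)Z$. Therefore
\[
\E|\langle\hat S,Z\rangle|\le\sqrt d\,\E\|\Pi Z\|_F+\big(\E\langle\hat S,(1-\Pi)Z\rangle^2\big)^{1/2}\le\sqrt{2n}\,L+\sqrt2.
\]
Divide by $d$.
\end{proof}

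\subsection{Proof of Corollary \ref{cor:strong}}

\paragraph{Step 1: The noiseless flow.}
Let $Z$ be the symmetric Gaussian $L\times L$ matrix with covariance $\cC^{(1)}+\cC^{(2)}$. Since $\cC\succ0$, its support is the space of all symmetric matrices. The function $\psi(u)=\E\Lambda(uZ)$ is even and convex.

If $\psi''(u)=0$ for some $u\ne0$, then $\Lambda$ is affine on every line through $0$ in that space. Being differentiable at $0$, it would be affine on the whole space. So $\psi$ is strictly convex. Put $a(u)=\psi'(u)/u$, extended continuously to $u=0$. This is locally Lipschitz, and positive for $u>0$.

Write $S=S_1$, $u=\tau(S^2)^{1/2}$, $u_*=\tau(S_2^2)^{1/2}$ and $b=a(u_*)$. Gaussian integration by parts gives $\Gamma_{11}=a(u)$ and $\Gamma_{12}=-b$. The hierarchy at $\eta=0$ is thus solved exactly, in every dimension, by the moments of the matrix flow
\[
\dot W_1=-2HW_1,\qquad H=a(u)S-bS_2.
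\]
Start this flow from deterministic bounded matrices with $S(0)\succeq cI$ whose moments converge to $\bar\mu_0$. As usual for Riccati flows (compare the solvable example in \cite{xszk}), the inverse of $S$ solves a linear equation:
\begin{equation}
S(t)^{-1}=e^{-2btS_2}S(0)^{-1}e^{-2btS_2}+4\int_0^ta(u(s))\,e^{-4b(t-s)S_2}\,ds.
\label{eq:inverse}
\end{equation}
In particular, $\|S(t)\|\le\|S(0)\|e^{4bt\|S_2\|}$. So the flow is global, with bounds uniform in $d$. Any subsequential limit of its moments is a global admissible solution. By Lemma~\ref{lem:unique} it equals $\bar\mu$, and $T_*=\infty$ at $\eta=0$.

\paragraph{Step 2: Convergence to the teacher.}
Consider
\[
\mathcal E(S)=\big[\psi(u)-\psi(u_*)-\psi'(u_*)(u-u_*)\big]+b\big[uu_*-\tau(SS_2)\big].
\]
Both brackets are nonnegative, and $\mathcal E(S_2)=0$. Since $\mathcal E=\psi(u)-b\,\tau(SS_2)+\text{const}$, it is convex in $S$, with gradient $H$ for the inner product $\tau(AB)$. Hence $\dot{\mathcal E}=-4\tau(HSH)\le0$.

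The first bracket tends to infinity with $u$, so $u$ and $a(u)$ stay bounded. Then \eqref{eq:inverse} and $S_2\succeq0$ give $S(t)\succeq c'(1+t)^{-1}I$. Convexity gives $\mathcal E\le\tau(H(S-S_2))\le C\tau(H^2)^{1/2}$. Therefore
\[
\dot{\mathcal E}\le-\frac{c''\mathcal E^2}{1+t},\qquad\text{and so}\qquad\mathcal E(t)\le\frac{C}{\log(1+t)},
\]
uniformly in large $d$. We have $\tau((S-S_2)^2)=(u-u_*)^2+2(uu_*-\tau(SS_2))$, and $\psi$ is strictly convex. It follows that $\bar\mu_t((S_1-S_2)^2)\to0$ as $t\to\infty$.

Fix $T$ at which this error is below $\varepsilon/4$. Let $R_0$ bound $\max_a\|w_a\|_{\bar\mu_t}$ on $[0,T]$.

\paragraph{Step 3: Small positive $\eta$.}
Call $\eta>0$ \emph{bad} if its maximal solution has $\max_a\|w_a\|_{\bar\mu_t}>R_0+1$ at some $t\le T$, or exists beyond $T$ and has error above $\varepsilon/2$ at time $T$.

Suppose there are bad values $\eta_j\to0$. By Theorem~\ref{thm:main}(ii), there are increasing dimensions $d_j$ with the following property. For $d\ge d_j$, with probability at least $1/2$, SGD with step $\eta_j/d$ has norm above $R_0+1$ by time $T$, or error above $\varepsilon/2$ at time $T$. Set $\alpha_d=\eta_j/d$ for $d_j\le d<d_{j+1}$. Then $d\alpha_d\to0$, and we contradict Theorem~\ref{thm:main}(ii) at $\eta=0$.

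So there is $\eta_0>0$ such that no $\eta\le\eta_0$ is bad. For such $\eta$, the last statement of Theorem~\ref{thm:main}(ii) gives $T_*>T$, and the limiting error at time $T$ is at most $\varepsilon/2$. Since SGD follows the limit on $[0,T]$, the corollary follows. \qed

\end{document}
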